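# Efficient Estimation in Weakly Separable Multiple Index Models with a Dummy Endogenous Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Khan and Tang (2020) identify mean potential outcomes in weakly separable multiple index models by matching outcome distributions. Their limit theorem takes the matches, the propensity score and the imputed outcomes as known. We remove all three requirements. We derive the semiparametric efficiency bound, which they left open, and construct a feasible estimator that attains it and gives uniformly valid confidence intervals. With $k$ continuous exogenous variables, the unknown functions need Hölder smoothness $s>1+k/4$. When all these variables enter the selection equation, this condition is necessary for uniform root-$n$ normality if there are $k-1$ indices, and is within one derivative of necessary for any number of indices.

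## 1 Introduction

This paper studies the triangular system
$$Y=g(v(X,D),\varepsilon),\tag{1.1}$$
$$D=1\{P(Z)>U\},\tag{1.2}$$
in which $v(X,D)\in\mathbb R^J$ is a vector of indices and $U$ is uniform on $(0,1)$. The observed vectors $X$ and $Z$ may share components and are independent of $(\varepsilon,U)$. The functions $g,v,P$ and the joint law of the errors are unknown. The potential outcomes are $Y_d=g(v(X,d),\varepsilon)$, and the leading parameter is $E(Y_1)$.

Vytlacil and Yildiz (2007) studied identification and estimation of this parameter with one index and a monotonicity condition. Chen, Khan and Tang (2020), henceforth CKT, dispensed with both restrictions. Their limit theorem states that the sample average of $DY+(1-D)E(Y_1\mid X,P,D=0)$ is asymptotically normal with variance
$$V=\operatorname{Var}\big(E[Y_1\mid X,P,D]\big)+E\big[P\operatorname{Var}(Y_1\mid X,P,D=1)\big].\tag{1.3}$$
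This average cannot be computed from data. The later version, Chen, Khan and Tang (2022), adds a support condition and introduces a kernel estimate of the imputed mean, given the matching functions and the propensity score. Related strategies in Vuong and Xu (2017) and Feng (2020) need a scalar error that enters monotonically. CKT leave open the efficiency bound and a data-driven use of the cutoff points at which distributions are compared. We know of no efficiency bound for this model, even when $J=1$, and no result on the smoothness that root-$n$ inference requires.

Section 4 derives the bound $V^*$ and shows that (1.3) is in general unattainable by regular estimators. Theorem 5.1 gives a feasible estimator with limiting variance $V^*$ whenever $s>1+k/4$. It needs no monotonicity, and it lets the data weight the cutoff points. Theorem 7.1 shows that the smoothness condition cannot be lowered when $J=k-1$.

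Several tools are borrowed. Minimum variance balancing weights are in the spirit of Hirshberg and Wager (2021). Second-order bias corrections go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008). Reaching a bound through a growing list of restrictions follows Chamberlain (1987); see also Chen and Santos (2018). The lower bound uses random sign mixtures, as in Birgé and Massart (1995) and Robins et al. (2009). First-order theory for generated regressors is developed by Hahn and Ridder (2013) and Escanciano and Pérez-Izquierdo (2026). Here the generated index is defined only up to a change of coordinates, the model has infinitely many overidentifying restrictions, and a second-order expansion is needed for functions that may not have two derivatives.

## 2 Identification

Let $W=(X,Z^e)\in\Omega=[0,1]^k$ collect the exogenous variables. Here $X\in\mathcal X=[0,1]^{d_x}$ with $d_x<k$, and $Z$ consists of the excluded instruments $Z^e$ and a known subvector of $X$. Write
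$$v_d(x)=v(x,d),\qquad T_d(w)=(v_d(x),P(z)),\qquad \mathcal R=v_0(\mathcal X)\cup v_1(\mathcal X).$$
The outcome may be a vector with discrete and continuous components. For a known real function $\phi_0$ and a closed box $A\subset\mathcal X$, the target is
$$\Delta=E[1_A(X)\phi_0(Y_1)].$$
The parameter in CKT's theorem has $A=\mathcal X$ and $\phi_0(y)=y$.

Let $\phi_1=1$. For $j\ge2$ let $\phi_j(y)=1\{y\le y_j\}$, where the $y_j$ enumerate the rational points. Define $B_d^j=1\{D=d\}\phi_j(Y)$ and
$$H_1^j(v,p)=E[\phi_j(g(v,\varepsilon))1\{U<p\}],\qquad H_0^j(v,p)=E[\phi_j(g(v,\varepsilon))1\{U\ge p\}].$$
Independence gives
$$\mu_d^j(w):=E(B_d^j\mid W=w)=H_d^j(T_d(w)).\tag{2.1}$$
The sum $H_0^j+H_1^j$ is free of $p$. With $m=H_0^0+H_1^0$ and $\tau=m\circ v_1$, we have $\Delta=E[1_A\tau(X)]$.

By (2.1), increments of $H_1(v,\cdot)$ can be read from the treated at $v=v_1(x)$ and from the untreated at $v=v_0(\tilde x)$. CKT match these increments to find pairs with $v_1(x)=v_0(\tilde x)$. For such a pair, $\tau(x)=H_1^0(v_1(x),p)+H_0^0(v_0(\tilde x),p)$ is identified.

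Fix $s>1$. The space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest being Hölder with exponent $s-\lceil s\rceil+1$. Our conditions are the following.

ASSUMPTION B-1: The sample is i.i.d. from (1.1)–(1.2), and $W$ has a density $f$ bounded away from zero on $\Omega$.

ASSUMPTION B-2: $f,P,v_0,v_1\in C^s$. There are a bounded open set $\mathcal V\supset\mathcal R$ and an open interval $\mathcal P\supset P(\Omega)$, with $\bar{\mathcal P}\subset(0,1)$, such that $\sup_{d,j}\|H_d^j\|_{C^s(\mathcal V\times\mathcal P)}<\infty$ and $\sup_{v\in\mathcal V}E\phi_0(g(v,\varepsilon))^4<\infty$.

ASSUMPTION B-3: On $\Omega$, each $\nabla v_d$ has rank $J$ and $\partial_kP>0$. For a known open interval $I$, $P<\inf I$ when $w_k=0$ and $P>\sup I$ when $w_k=1$. Also $v_1(A)\subset v_0(\operatorname{int}\mathcal X)$.

ASSUMPTION B-4: The functions $v\mapsto H_1^j(v,p)-H_1^j(v,p')$, for $j\ge0$ and $p,p'\in I$, separate the points of $\mathcal R$. Their gradients span $\mathbb R^J$ at each point of $\mathcal R$.

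ASSUMPTION B-5: Given $U=u$, $g(v,\varepsilon)$ has a density $\lambda(y\mid v,u)$ with respect to a probability measure $\nu$. For each $y$, it is positive and continuous on $\bar{\mathcal V}\times(0,1)$, and $q_1=\int_0^p\lambda\,du$ and $q_0=\int_p^1\lambda\,du$ are $C^1$ on $\bar{\mathcal V}\times\bar{\mathcal P}$. Moreover $\int\sup_{v,p}|\nabla q_d|^2/q_d\,d\nu<\infty$.

These conditions are stronger than CKT's A-1 to A-5, under which no function has to be estimated. B-3 ensures that matches exist and that the instrument covers a common interval. B-4 is a version of their A-4 with a rank condition added. B-5 is used only for efficiency and for the limit of the variance estimate.

Finitely many contrasts already determine the index. Fix $b_1,b_2,\ldots\in C_c^\infty(I)$ with integral zero and with dense span in the mean-zero part of $L^2(I)$. For an integer $M$, let $h=(h^{ij})_{i,j\le M}$, where
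$$h^{ij}(v)=\int b_i(p)H_1^j(v,p)\,dp=-\int b_i(p)H_0^j(v,p)\,dp.\tag{2.2}$$
By B-4 and compactness, $\nabla h$ has rank $J$ on $\mathcal R$ for large $M$. Then $h$ separates all pairs in $\mathcal R$ closer than some fixed distance. The other pairs form a compact set, which is separated after increasing $M$. So $h$ embeds a neighborhood of $\mathcal R$. Patching local left inverses by a partition of unity gives $\pi\in C^s$ with $\pi(h(v))=v$ near $\mathcal R$.

A *specification* is a list $\theta=(f,P,v_0,v_1,H,\pi)$ of functions on whole Euclidean spaces. It determines $T_d,\mu,m,\tau,h,\mathcal R$ by the formulas above, but need not come from a probability law. Let $\Theta_M$ contain the specifications with three properties:

1. $H_1^1=p$, $H_0^1=1-p$, all other components have $C^s$ norm at most $M$, and $H_0+H_1$ is free of $p$.
2. On $\Omega$, $f$, $\partial_kP$ and the $J$ singular values of each $\nabla v_d$ are at least $1/M$. The two endpoint inequalities in B-3 hold with margin $1/M$, and $v_1(A)\subset v_0([1/M,1-1/M]^{d_x})$.
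3. $\pi\circ h$ is the identity within $1/M$ of $\mathcal R$.

The classes increase with $M$. After cutting off and extending its components away from the relevant ranges, the truth belongs to some $\Theta_M$. Neither $M$ nor $\pi$ is assumed known.

For a $C^s$ diffeomorphism $\gamma$ defined near $\mathcal R$, replacing $v_d$ by $\gamma\circ v_d$ and $g(v,\cdot)$ by $g(\gamma^{-1}(v),\cdot)$ changes neither the data nor $\Delta$. We call this *relabeling*.

## 3 Examples

We verify the conditions on $g$ in the three index models of CKT. Let $(\varepsilon,\Phi^{-1}(U))$ be nonsingular normal, a fact unknown to the researcher. Derivatives of $q_d$ are then bounded by $q_d$ times a polynomial in $|y|$, and $q_d$ has Gaussian tails or finite support. This gives B-5 and the conditions on $H$ and the moments in B-2. For B-4, call those with $U$ in a fixed subinterval of $I$ compliers.

**Example 1. (Heteroskedastic outcome)** Let $g=v^1+v^2\varepsilon$ with $v^2>0$. The complier distribution function is $F(t)$ at $t=(y-v^1)/v^2$, where $F'>0$. It determines $v$. Its gradients $-F'(t)(1,t)/v^2$ at two cutoffs span $\mathbb R^2$.

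**Example 2. (Multinomial outcome)** Let $g=\arg\max_{0\le j\le J}(v^j+\varepsilon_j)$ with $v^0=\varepsilon_0=0$. The complier choice probabilities are the gradient of the compliers' expected maximum utility. Its Hessian is symmetric and strictly diagonally dominant with positive diagonal, hence positive definite. This gives B-4.

**Example 3. (Roy outcome)** The outcome consists of the wage $\max(v^a+\varepsilon_a,v^b+\varepsilon_b)$ and the chosen sector, and $\phi_0$ is the wage. The complier share of sector $a$ is a function of $v^a-v^b$ with positive derivative. The complier mean wage moves one for one with a common shift of $v$. Together these give B-4.

## 4 Efficiency Bound

Let $\mathcal Y_N$ be the set of $y$ such that $|\phi_0(y)|\le N$ and $\lambda,q_0,q_1\in[1/N,N]$ throughout $\bar{\mathcal V}\times\bar{\mathcal P}$. These sets increase to the whole outcome space. Call $(\dot q_0,\dot q_1,\dot v_0,\dot v_1,\dot P)$ *elementary* if:

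- $\dot v_d(x)$ and $\dot P(z)$ are smooth;
- each $\dot q_d$ is a finite sum of terms $c(v,p)\xi(y)$, with $c$ smooth and $\xi$ bounded, supported in some $\mathcal Y_N$ and of $\nu$-mean zero;
- $\dot q_0+\dot q_1$ is free of $p$.

Each such list generates a submodel. Modify $\dot q_1$ for $p\notin P(\Omega)$ so that it is zero to the left of $\mathcal P$ and equals the given sum $\dot q_0+\dot q_1$ to the right. For small $t$, the functions $(\lambda+t\partial_p\dot q_1,\ v_d+t\dot v_d,\ P+t\dot P)$ satisfy B-1 to B-5. Indeed, positivity and the rank and embedding conditions are stable, and any conditional density is generated by some $g$ with $\varepsilon=(U,U')$, where $U'$ is an independent uniform variable.

By B-5 the path is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). With $\dot T_d=(\dot v_d,\dot P)$, its score and the derivative of $\Delta$ are
$$S=\frac{\dot q_D}{q_D}(Y;T_D)+\nabla\log q_D(Y;T_D)\,\dot T_D,\tag{4.1}$$
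$$\dot\Delta=E\Big[1_A\Big\{\int\phi_0\,(\dot q_0+\dot q_1)(y;v_1)\,d\nu+\nabla m(v_1)\dot v_1\Big\}\Big].$$
Define
$$V^*=\operatorname{Var}(1_A\tau(X))+\min\big\{E\psi^2:\ E(\psi S)=\dot\Delta\text{ for all elementary scores }S\big\}.\tag{4.2}$$
Section 6.5 shows that the constraint set is nonempty. The minimizer $\psi^*$ is then its unique element in $\mathcal T$, the $L^2$ closure of the elementary scores. Perturbations of $f$ add all mean-zero functions of $W$, which are orthogonal to $\mathcal T$. The efficient influence function is therefore $1_A\tau-\Delta+\psi^*$. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), no regular estimator has limiting variance below $V^*$.

We need an explicit criterion for membership in $\mathcal T$. Let $O_d=T_d(\operatorname{int}\Omega)$, an open set.

**Lemma 4.1.** *Let $S$ have the form (4.1), with $S,\dot v_d,\dot P$ square integrable and $\dot q_d$ measurable. Suppose that, almost everywhere, $\int\dot q_d\,d\nu=0$ on $O_d$ and $\dot q_0+\dot q_1$ is free of $p$ on $O_0\cap O_1$. Then $S\in\mathcal T$.*

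*Proof.* The second term of (4.1) is in $\mathcal T$, because the Fisher information is bounded and smooth functions are dense in $L^2$. The first has squared norm $\sum_d\iint(\dot q_d^2/q_d)\,d\nu\,\rho_d\,dv\,dp$, where $\rho_d$ is the density of $T_d(W)$. By B-3, $\rho_d$ is bounded, and it is locally bounded below on $O_d$.

Fix $N_0$ with $\nu(\mathcal Y_{N_0})>0$ and replace $\dot q_d$ by
$$1_{\mathcal Y_N}\dot q_d-\frac{1_{\mathcal Y_{N_0}}}{\nu(\mathcal Y_{N_0})}\int_{\mathcal Y_N}\dot q_d\,d\nu.$$
This preserves both constraints. The error vanishes as $N\to\infty$, since $(\int_{\mathcal Y_N}\dot q_d\,d\nu)^2\le\int_{\mathcal Y_N^c}\dot q_d^2/q_d\,d\nu$. For fixed $N$, the squared norm is equivalent to $\sum_d\int\|\dot q_d\|_{\mathbb H}^2\rho_d$, where $\mathbb H$ is the mean-zero part of $L^2(\mathcal Y_N,\nu)$.

Let $O=v_0(\operatorname{int}\mathcal X)\cap v_1(\operatorname{int}\mathcal X)$. At arbitrarily small cost, set both $\dot q_d$ to zero for $v\in O\setminus C$, where $C\subset O$ is compact. Let $\bar q(v)$ equal $\dot q_0+\dot q_1$ on $C$ and zero elsewhere. Both $\rho_d$ are bounded below on $C\times I$, so $\bar q\in L^2(dv;\mathbb H)$.

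The function $r$ equal to $\dot q_1$ on $O_1$ and to $\bar q-\dot q_0$ on $O_0$ is well defined and lies in $L^2(\rho_0+\rho_1;\mathbb H)$. Approximate $r$ and $\bar q$ by finite sums of smooth functions times bounded elements of $\mathbb H$. The resulting pairs $(\bar q-r,r)$ are elementary. ∎

The hypotheses of the lemma are unaffected by relabeling.

**A closed form.** Suppose that in truth $Y=v_D(X)+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2)$ independent of $U$ and with $X$ independent of $Z$. Let $\Delta=E(Y_1)$, and let $R(v)$ be the density of $v_1(X)$ divided by that of $v_0(X)$. Put
$$c(p)=\binom p{1-p},\qquad \mathcal I(v)=E\frac{c(P)c(P)^\top}{P+(1-P)R(v)},\qquad \beta(v,p)=\frac{(1,0)\mathcal I(v)^{-1}c(p)}{p+(1-p)R(v)}.$$
Since $E[\beta(v,P)c(P)^\top]=(1,0)$, the function $\psi=\varepsilon\beta(T_D)\{D+(1-D)R(v_0)\}$ satisfies the constraint in (4.2). It also has the form (4.1), with $\dot v_1=\sigma^2(\mathcal I^{-1})_{11}(v_1)$, $\dot v_0=\sigma^2(\mathcal I^{-1})_{12}(v_0)$, $\dot P=0$ and $\dot q_0+\dot q_1=0$. By Lemma 4.1, $\psi=\psi^*$, and
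$$V^*=\operatorname{Var}(v_1(X))+\sigma^2E\big[(\mathcal I^{-1})_{11}(v_1(X))\big].$$
Cauchy–Schwarz gives $(\mathcal I^{-1})_{11}\ge E[\beta(v,P)^2P]\ge1/EP$. In contrast, (1.3) equals $\operatorname{Var}(v_1(X))+\sigma^2EP$. Thus $V<V^*$ in this design.

## 5 Estimation

Let $s>1+k/4$. This is exactly the condition under which we can choose $a$ with
$$\frac1{6s-4}<a<\frac1{2s+k}.\tag{5.1}$$
Set $l_0=\lceil a\log_2n\rceil$, $\delta=2^{-l_0}$ and $K=\lceil\log n\rceil$. From now on arrays have components $j\le K$. Steps 1 and 2 use $n_1=\lceil n/K\rceil$ observations, and Step 3 uses the other $n_2$.

Take boundary-corrected orthonormal wavelets on $\Omega$ of regularity greater than $s$ (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Section 4.3). Let $\Pi_{l_0}$ project on the approximation space of level $l_0$. For $l>l_0$, let $\Pi_l$ project on the details added at level $l$. The same symbols denote the kernels. We use these standard properties:

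- The projections are uniformly bounded on $L^\infty$ and have rank $O(2^{lk})$.
- $\|\nabla u\|_r=O(2^l)\|u\|_r$ on the range of $\Pi_l$.
- $\|\Pi_lu\|_\infty=O(2^{-ls})\|u\|_{C^s}$ for $l>l_0$.

**Step 1: a pilot.** Let $\tilde f$ and $\tilde F$ be the averages of $\Pi_{l_0}(\cdot,W_i)$ and $\Pi_{l_0}(\cdot,W_i)B_i$, with $B_i$ truncated at $\pm\delta^{-s}$. Find the least $\hat M\le K$ for which some $\hat\theta\in\Theta_{\hat M}$ satisfies
$$\|\nabla^iu\|_\infty\le\hat M\delta^{1-i}\quad(i=2,3)\quad\text{for every component }u\text{ of }\hat\theta,\tag{5.2}$$
and has $|\hat f-\tilde f|$ and all $|\hat f\hat\mu_d^j-\tilde F_d^j|$ at most $K\delta^s$ on $\Omega$. Choose one such $\hat\theta$.

**Step 2: weights.** A *direction* is a list of continuous functions $(\dot H,\dot v_0,\dot v_1,\dot P)$ with $\dot H_d^1=0$ and $\dot H_0+\dot H_1$ free of $p$. Write $\dot m=\dot H_0^0+\dot H_1^0$. At a specification $\theta$, a direction induces
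$$\dot\mu_d=\dot H_d(T_d)+\nabla H_d(T_d)\dot T_d,\qquad \dot\tau=\dot m(v_1)+\nabla m(v_1)\dot v_1.$$
An array $\omega=(\omega_d^j(w))$ *balances at* $\theta$ if $\int_\Omega\omega\cdot\dot\mu=\int_\Omega1_Af\dot\tau$ for every direction. Let
$$\|\omega\|_{\mathcal B}=\max_{d,j}\{\|\omega_d^j\|_\infty+\delta\operatorname{TV}(\omega_d^j)\},$$
where TV is the total variation of the extension by zero. Let $\hat\Sigma(w)$ be the sample covariance of $B$ in the dyadic cube of side $\delta$ containing $w$, or zero if the cube is empty. Choose $\hat\omega$ to solve the convex problem
$$\min\int_\Omega\omega^\top\hat\Sigma\,\omega/\hat f\quad\text{over }\omega\text{ that balance at }\hat\theta\text{ and have }\|\omega\|_{\mathcal B}\le K.\tag{5.3}$$

**Step 3: bias correction.** We define linear operators that recover a direction from its effect on $\mu$. For a map $T$, let $T_\#u$ be the density of the image of the measure $u\,dw$, so that $\int G\,T_\#u=\int(G\circ T)u$. Fix $b_0\in C_c^\infty(I)$ with integral one. Given $\theta\in\Theta_M$, let $\Gamma=(\nabla\pi)\circ h$, and fix $0\le\kappa\in C_c^\infty(\operatorname{int}\mathcal X)$ equal to one on $[1/M,1-1/M]^{d_x}$.

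For an array $e=(e_d^j(w))$, let $\mathsf Pe(z)$ be the integral of $e_1^1$ over the coordinates not in $z$. Write $\langle u\rangle_b(x)=\int b(P)\,\partial_kP\,u\,dz^e$, and put
$$\begin{aligned}
\mathsf V_de&=(2d-1)\,\Gamma(v_d)\big(\langle e_d^j-\partial_pH_d^j(T_d)\,\mathsf Pe\rangle_{b_i}\big)_{1\le i\le M,\ j\le M},\\
\mathsf L_de&=(\mathsf V_de,\mathsf Pe),\qquad \mathsf R_de=e_d-\nabla H_d(T_d)\mathsf L_de,\\
\mathsf Ge&=\langle\mathsf R_1^0e\rangle_{b_0}+\frac{v_{0\#}(\kappa\langle\mathsf R_0^0e\rangle_{b_0})}{v_{0\#}\kappa}\circ v_1,\qquad \mathsf De=\mathsf Ge+\nabla m(v_1)\mathsf V_1e .
\end{aligned}$$
The last two are functions on $A$. The ratio in $\mathsf G$ averages over the matches of $x$.

With $^+$ denoting the Moore–Penrose inverse, let
$$\mathcal Q_{c,G,T}(u,t,t')=\int_\Omega c\,\big\{\nabla u\,(\nabla T)^+t'+\tfrac12t^\top\nabla^2G(T)\,t'\big\}.$$
Give each array one more coordinate $e_f$, for the density error. Evaluating everything at $\hat\theta$ and $\hat\omega$, define the bilinear form
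$$\begin{aligned}Q(e,e')={}&\mathcal Q_{1_Af,m,v_1}(\mathsf Ge,\mathsf V_1e,\mathsf V_1e')-\sum_{d,j}\mathcal Q_{\omega_d^j,H_d^j,T_d}(\mathsf R_d^je,\mathsf L_de,\mathsf L_de')\\&+\int_\Omega e_f'\,\{1_Af\,\mathsf De-\omega\cdot e\}.\end{aligned}$$
For $i$ in the second subsample, set $r_i=(B_i-\hat\mu(W_i))/\hat f(W_i)$ and
$$\hat\varphi_i=1_A\hat\tau(X_i)+\hat\omega(W_i)\cdot r_i,\qquad \hat e_{il}=\Big(\Pi_l(\cdot,W_i)r_i,\ \frac{\Pi_l(\cdot,W_i)}{\hat f(W_i)}-\Pi_l1\Big).$$
Let $\Lambda$ contain the pairs $l,l'\ge l_0$ with $s\max(l,l')+(s-1)\min(l,l')\le(3s-2)l_0$. The estimator is
$$\hat\Delta=\frac1{n_2}\sum_i\hat\varphi_i+\frac1{n_2(n_2-1)}\sum_{i\ne i'}\sum_{(l,l')\in\Lambda}Q(\hat e_{il},\hat e_{i'l'}),\tag{5.4}$$
and $\hat V$ is the sample variance of the $\hat\varphi_i$. All choices are made measurably. If Step 1 or Step 2 has no solution, put $(\hat\Delta,\hat V)=(0,1)$. The only features of the model supplied to the procedure are $J$, $I$ and a lower bound $s$ on smoothness.

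Let $\mathcal M_M$ be the set of laws that satisfy B-1 to B-5, have a specification in $\Theta_M$, have the fourth moments in B-2 bounded by $M$, and have $\operatorname{Var}(1_A\tau(X))\ge1/M$.

**Theorem 5.1.** *Let B-1 to B-5 hold with $s>1+k/4$. Then $V^*<\infty$, $\hat V\to_pV^*$, and*
$$\sqrt n(\hat\Delta-\Delta)=\frac1{\sqrt n}\sum_{i=1}^n\big\{1_A\tau(X_i)-\Delta+\psi^*(Y_i,D_i,W_i)\big\}+o_p(1)\ \to_d\ N(0,V^*).$$
*In particular, $\hat\Delta$ is regular and efficient. Moreover, for every $M$,*
$$\sup_{\mathcal M_M}\ \sup_t\Big|\Pr\big\{\sqrt n(\hat\Delta-\Delta)/\hat V^{1/2}\le t\big\}-\Phi(t)\Big|\to0.\tag{5.5}$$

If also $v_0(A)\subset v_1(\operatorname{int}\mathcal X)$, the treatment labels can be exchanged. The delta method then gives an efficient estimator of $E(Y_1-Y_0\mid X\in A)$. Taking $\phi_0$ to be an indicator gives distributional effects.

## 6 Proof of Theorem 5.1

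Constants depend only on the fixed ingredients of the estimator and on an $M$ that bounds the true specification and fourth moments. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, whereas $O(\cdot)$ hides no logarithm. Let $\|u\|_{1,r}=\|\nabla u\|_r+\delta^{-1}\|u\|_r$.

### 6.1 The operators

Let $T$ be $T_d$, $v_d$ or the identity, on its cube, for a specification in $\Theta_M$. By the inverse function theorem, on balls of a fixed radius $T$ is a block of coordinates of a uniformly bounded $C^s$ chart. Three facts follow.

**(F1)** $T_\#1=O(1)$, so $u\mapsto T_\#u$ and $G\mapsto G\circ T$ are bounded on every $L^r$. If $\chi\ge0$ is continuous and compactly supported in the open cube, then $T_\#\chi$ is continuous and is bounded below on $T(\{\chi\ge c\})$ for each $c>0$. When $T$ converges in $C^1$, $T_\#\chi$ converges uniformly. By density, both operators then converge strongly in $L^2$.

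**(F2)** Let $V_i$ be the $i$th column of $(\nabla T)^+$. Then $(\partial_iG)\circ T=\nabla(G\circ T)V_i$. Integration by parts gives $\partial_iT_\#u=T_\#\operatorname{div}(uV_i)$ for compactly supported $u$.

**(F3)** Let $G$ be bounded in $C^s$ near the image of the cube, with $|G|\lesssim\delta^s$ on that image. Then, within $\delta$ of the image,
$$|G|+\delta|\nabla G|\lesssim\delta^s.\tag{6.1}$$
Indeed, each such point is within $O(\delta)$ of a ball of radius $c\delta$ inside the image. The Taylor polynomial of $G$ at the point is $\lesssim\delta^s$ on that ball. After rescaling, equivalence of norms on polynomials bounds its coefficients.

**Lemma 6.1.** *Let $\theta\in\Theta_M$. For a direction, define $\dot h$ by (2.2) and put $\xi=\Gamma\dot h$. Then*
$$\begin{aligned}\mathsf L_d\dot\mu&=\dot T_d+(\xi(v_d),0),&\mathsf R_d\dot\mu&=(\dot H_d-\nabla_vH_d\,\xi)\circ T_d,\\ \mathsf G\dot\mu&=(\dot m-\nabla m\,\xi)\circ v_1,&\mathsf D\dot\mu&=\dot\tau.\end{aligned}\tag{6.2}$$
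*Hence the bounded array $\omega^0$ defined by $\int\omega^0\cdot e=\int1_Af\,\mathsf De$ balances at $\theta$.*

*Under (5.2), all these operators have norm $\lesssim1$ for $\|\cdot\|_r$ and $\|\cdot\|_{1,r}$, $r\in\{2,\infty\}$. The adjoints of $\mathsf D$ and $\mathsf R_d^j$ have norm $O(1)$ for $\|\cdot\|_{\mathcal B}$, and so $\|\omega^0\|_{\mathcal B}=O(1)$.*

*Proof.* We have $\mathsf P\dot\mu=\dot P$. Changing variables from $w_k$ to $p$ gives $\langle G\circ T_d\rangle_b=\int b(p)G(v_d,p)\,dp$. Hence $\mathsf V_d\dot\mu=\Gamma(v_d)\{\dot h(v_d)+\nabla h(v_d)\dot v_d\}$. Since $\Gamma\nabla h$ is the identity, the first formula follows. The others follow by substitution, because $v_{0\#}(\kappa\,G\circ v_0)=G\,v_{0\#}\kappa$.

The operators and their adjoints are composed of four operations: integration over coordinates or its adjoint, multiplication, $T_\#$, and composition with $T$. Under (5.2), the multipliers and the $V_i$ are bounded and have gradient $O(1/\delta)$. This includes $1/v_{0\#}\kappa$, whose denominator is bounded below on $v_1(A)$ and may be truncated from below elsewhere. The product rule, (F1) and (F2) give the stated bounds for each operation. The total variation bounds extend from smooth functions by mollification. ∎

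### 6.2 The pilot

**Lemma 6.2.** *With probability tending to one uniformly, $\hat M=O(1)$, problem (5.3) is feasible, and $\|\hat f-f\|_\infty+\|\hat\mu-\mu\|_\infty\lesssim\delta^s$. On this event, $\gamma=\hat\pi\circ h$ is a diffeomorphism on a fixed neighborhood of $\mathcal R$, with $\gamma$ and $\gamma^{-1}$ bounded in $C^s$.*

*Relabel the truth by $\gamma$, and let dots denote truth minus pilot. Then (6.1) holds for $\dot T_d$, $\dot H_d$ and $\dot m$ within $\delta$ of $\Omega$, $\hat T_d(\Omega)$ and $\hat v_1(A)$, respectively. Also $|\hat\Gamma\dot h|\lesssim\delta^{2s-1}$ on $\hat{\mathcal R}$.*

*Proof.* The approximation and truncation biases of $\tilde f$ and $\tilde F$ are $O(\delta^s)$. Scale the basis functions to height $O(1)$. Each coefficient then averages terms with variance $O(\delta^{-k})$ and size $O(\delta^{-k-s})$. By Bernstein's inequality, its error exceeds $\delta^s$ with probability at most $2\exp(-cn_1\delta^{2s+k})$. By (5.1) and a union bound, $\tilde f$ and $\tilde F$ are uniformly within $O(\delta^s)$ of $f$ and $f\mu$ with probability tending to one.

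Convolve the true components with a smooth, compactly supported product kernel of order above $s$ and width $\delta$. They move by $O(\delta^s)$ uniformly and by $o(1)$ in $C^1$. They satisfy (5.2) and properties 1 and 2 with a larger constant. The inclusion in property 2 persists because $v_0$ is uniformly open.

To restore property 3, let $\chi$ be a cutoff supported within $1/M$ of $\mathcal R$ and equal to one within $1/(2M)$. Using the smoothed $\pi$ and $h$, replace $\pi$ by $\{\mathrm{id}+\chi(\pi\circ h-\mathrm{id})\}^{-1}\circ\pi$. The inverted map is $C^1$ close to the identity, and the derivative bounds survive by the chain rule. This gives a candidate for Step 1, so $\hat M=O(1)$ and the sup-norm bounds hold. By Lemma 6.1, (5.3) is feasible. Enlarge $M$ so that $\theta,\hat\theta\in\Theta_M$.

Since $P=\mu_1^1$, for $p\in I$ the values of $w_k$ that solve $P=p$ and $\hat P=p$ differ by $\lesssim\delta^s$. Thus $|H_d(v_d(x),p)-\hat H_d(\hat v_d(x),p)|\lesssim\delta^s$, and (2.2) gives $|h(v_d)-\hat h(\hat v_d)|\lesssim\delta^s$. Applying $\hat\pi$ gives $|\gamma(v_d)-\hat v_d|\lesssim\delta^s$. It follows that $G=\pi\circ\hat h\circ\gamma-\mathrm{id}$ is $\lesssim\delta^s$ on $\mathcal R$.

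By (F3) and Hölder continuity of $\nabla G$, there is a fixed $r>0$ such that $|\nabla G|\le1/8$ within $2r$ of $\mathcal R$ and $|G|\le r/4$ within $r$. On the smaller set, $|G(v)-G(v')|\le|v-v'|/2$: use the first bound if $|v-v'|\le r$ and the second otherwise. Therefore $\mathrm{id}+G$, and with it $\gamma$, is bi-Lipschitz there. The inverse function theorem gives the claim about $\gamma$.

After relabeling, $|\dot T_d|\lesssim\delta^s$ on $\Omega$. So $\dot H_d(\hat T_d)=H_d(\hat T_d)-H_d(T_d)+\mu_d-\hat\mu_d$ is $\lesssim\delta^s$ as well, and (F3) applies to both. The bound for $\dot m$ follows because $\hat v_1(A)\times I$ lies in both sets $\hat T_d(\Omega)$.

Finally, $|\dot h|\lesssim\delta^s$ on $\hat{\mathcal R}$, and now $\hat\pi\circ h=\hat\pi\circ\hat h=\mathrm{id}$ there. Taylor's theorem and (5.2) give $|\hat\Gamma\dot h|\lesssim\delta^{-1}|\dot h|^2$. ∎

We condition from now on on a first subsample in this event.

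### 6.3 The second-order expansion

Let $e^*=((\mu-\hat\mu)f/\hat f,\ f/\hat f-1)$, so that $E\hat e_{il}=\Pi_le^*$. Its components are bounded in $C^s$ and satisfy (6.1).

**Lemma 6.3.** *We have*
$$|Q(e,e')|\lesssim\min\{\|e\|_{1,2}\|e'\|_2,\ \|e\|_\infty\|e'\|_{1,\infty}\}\tag{6.3}$$
*and $|\Delta-E\hat\varphi_i-Q(e^*,e^*)|\lesssim\delta^{3s-2}$.*

*Proof.* Every term of $Q$ is either $\int c\,(\partial_iu)u'$ with $\|c\|_{\mathcal B}\lesssim1$, or $\int c\,uu'$ with $|c|\lesssim1/\delta$. Here $u$ and $u'$ are images of $e$ and $e'$ under the operators or the identity. Each term obeys (6.3) with $u,u'$ in place of $e,e'$. The first bound is Cauchy–Schwarz. The second follows from $|\int cu'\partial_iu|\le\|u\|_\infty\operatorname{TV}(cu')$. Lemma 6.1 now gives (6.3).

Direct calculation shows that
$$\Delta-E\hat\varphi_i=\int_\Omega(1+e_f^*)\big\{1_A\hat f(\tau-\hat\tau)-\hat\omega\cdot(\mu-\hat\mu)\big\}.\tag{6.4}$$
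Let $(c,G,T)$ be $(\hat\omega_d^j,\hat H_d^j,\hat T_d)$ or $(1_A\hat f,\hat m,\hat v_1)$, with true counterparts $G+\dot G$ and $T+\dot T$. We claim that, up to an error $\lesssim\delta^{3s-2}$,
$$\begin{aligned}&\int c\{(G+\dot G)(T+\dot T)-G(T)\}\\&\qquad=\int c\big\{\dot G(T)+\nabla G(T)\dot T+\nabla\dot G(T)\dot T+\tfrac12\dot T^\top\nabla^2G(T)\dot T\big\}.\end{aligned}\tag{6.5}$$
By (5.2), the Taylor remainder for $G$ is $\lesssim\delta^{-2}|\dot T|^3\lesssim\delta^{3s-2}$. The remainder for $\dot G$ is
$$\int_0^1\!\!\int\{\nabla\dot G(T+t\dot T)-\nabla\dot G(T)\}\,u\ dw\,dt,\qquad u=c\dot T.$$
Since $\dot G$ may have no second derivative, we transfer the displacement to $u$, which satisfies $\|u\|_\infty+\delta\operatorname{TV}(u)\lesssim\delta^s$.

Cut $\dot T$ off outside $\Omega$ so that it vanishes at distance $\delta$. This preserves (6.1). Solve
$$\partial_t\Psi_t(w)=(\nabla T)^+(\Psi_t(w))\,\dot T(w),\qquad\Psi_0(w)=w.$$
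Then $T\circ\Psi_t=T+t\dot T$ and $|\partial_t\Psi_t|\lesssim\delta^s$. Gronwall's inequality gives $|\nabla\Psi_t-\mathrm{Id}|\lesssim\delta^{s-1}$, so $\Psi_t$ is a diffeomorphism of $\mathbb R^k$. With $F=(\nabla\dot G)\circ T$, a change of variables writes the inner integral as
$$\int(F\circ\Psi_t)\,\{u-(u\circ\Psi_t)\det\nabla\Psi_t\}.$$
Here $|F|\lesssim\delta^{s-1}$ wherever it is evaluated. Integrating $\partial_t(u\circ\Psi_t)$, first for smooth $u$, gives $\|u-u\circ\Psi_t\|_1\lesssim\delta^s\operatorname{TV}(u)\lesssim\delta^{2s-1}$. The determinant adds $\lesssim\delta^{s-1}\|u\|_1\lesssim\delta^{2s-1}$ to the $L^1$ norm of the term in braces. This proves (6.5).

Insert (6.5) into the part of (6.4) without $e_f^*$. Truth minus pilot is a direction, after a cutoff in $v$ away from $\hat{\mathcal R}$. Since $\hat\omega$ balances, the linear terms cancel.

By Lemma 6.2, $|e^*-\dot\mu|\lesssim\delta^{2s-1}$ in the $\mu$ coordinates, and $|\tau-\hat\tau-\dot\tau|\lesssim\delta^{2s-1}$ on $A$. By (6.2) and the bound on $\hat\Gamma\dot h$, the functions
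$$\dot T_d,\qquad\dot H_d\circ\hat T_d,\qquad\dot m\circ\hat v_1,\qquad\tau-\hat\tau,\qquad\mu-\hat\mu$$
are therefore uniformly within $\lesssim\delta^{2s-1}$ of $\mathsf L_de^*$, $\mathsf R_de^*$, $\mathsf Ge^*$, $\mathsf De^*$ and $e^*$, respectively. All ten functions have $\|\cdot\|_{1,\infty}\lesssim\delta^{s-1}$.

Using (F2), substitute the second list for the first in the remaining terms of (6.4), one factor at a time. The result is $Q(e^*,e^*)$. By the termwise version of (6.3), each substitution costs $\lesssim\delta^{2s-1}\delta^{s-1}$. ∎

### 6.4 The correction term

**Lemma 6.4.** *The second term of (5.4) estimates $Q(e^*,e^*)$ with mean squared error $\lesssim n^{-1-c}$ for some $c>0$.*

*Proof.* For all $l\ge l_0$, $\|\Pi_le^*\|_\infty\lesssim2^{-ls}$ and $\|\Pi_le^*\|_{1,\infty}\lesssim2^{-l(s-1)}$. Write $\min(l,l')=l_0+x$ and $\max(l,l')=l_0+y$. Then $\Lambda$ is given by $sy+(s-1)x\le(s-1)l_0$. By (6.3),
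$$|Q(\Pi_le^*,\Pi_{l'}e^*)|\lesssim\delta^{2s-1}2^{-sy-(s-1)x}.$$
Summing outside $\Lambda$ shows that the bias is $\lesssim\delta^{3s-2}$.

Fix $(l,l')\in\Lambda$. The covariance operators of $\hat e_{il}$ and $\hat e_{il'}$ on $L^2$ have norm $\lesssim1$. On the ranges of $\Pi_l$ and $\Pi_{l'}$, the form $Q$ has norm $\lesssim2^{l_0+y}$ and rank $\lesssim2^{k(l_0+x)}$.

In the Hoeffding decomposition, the linear parts therefore have variance
$$\lesssim n^{-1}(2^{l_0+y}\delta^s)^2\le n^{-1}\delta^{2(s-1)^2/s},$$
because $y\le(s-1)l_0/s$. The degenerate part has variance $\lesssim n^{-2}$ times the squared Hilbert–Schmidt norm of the form, which is $\lesssim\delta^{-2-k}2^{2y+kx}$. Since $k<4(s-1)$ and $x\le y$,
$$2y+kx\le2\{sy+(s-1)x\}\le2(s-1)l_0.$$
That variance is thus $\lesssim n^{-2}\delta^{-2s-k}$. There are $O(\log^2n)$ pairs, so (5.1) finishes the proof. ∎

### 6.5 The weights

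Put $\psi_\omega=\omega(W)\cdot(B-\mu(W))/f(W)$. If $E(S\mid W)=0$, then $E(\psi_\omega S)=\int\omega\cdot E(SB\mid W=w)\,dw$.

For an elementary score, $E(SB\mid W)=\dot\mu$ with $\dot H_d^j=\int\phi_j\dot q_d\,d\nu$. Differentiation under the integral is justified by B-5 and the moment bound. So $\psi_{\omega^0}$, computed at the truth in any labeling, satisfies the constraint in (4.2). This proves that $V^*<\infty$.

**Lemma 6.5.** $\|\psi_{\hat\omega}-\psi^*\|_{L^2}\to_p0$.

*Proof.* By B-5, the moment bound and Cauchy–Schwarz, the entries of $\Sigma(w)=\operatorname{Var}(B\mid W=w)$ are uniformly Lipschitz. Each entry of $\hat\Sigma-\Sigma$ thus has expected $L^1$ norm of order $\delta+(n_1\delta^k)^{-1/2}$. With probability tending to one, the objective in (5.3) is then within $n^{-c}$ of $E\psi_\omega^2$ for all $\|\omega\|_\infty\le K$.

Take any sequence of first subsamples on which this bound and Lemma 6.2 hold. It suffices to prove convergence along a subsequence. By Arzelà–Ascoli, we may assume that $\hat M$ is constant and that $\gamma$ and each component of $\hat\theta$ converge locally in $C^1$. By Lemma 6.2, on the relevant ranges the limit is the truth relabeled by $\lim\gamma$. We work in this labeling until the last step.

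*Restrictions implied by the model.* Consider the linear functionals of $e$
$$\int\chi\,\mathsf R_1^1e,\tag{6.6}$$
$$\int\big\{T_{d\#}(\chi\mathsf R_d^je)\,T_{d\#}\chi'-T_{d\#}(\chi'\mathsf R_d^je)\,T_{d\#}\chi\big\},\tag{6.7}$$
$$\int\zeta\sum_d\frac{T_{d\#}(\chi\mathsf R_d^je)}{T_{d\#}\chi}.\tag{6.8}$$
Here $\chi,\chi'\in C_c^\infty(\operatorname{int}\Omega)$. In (6.8), $\zeta\in C_c^\infty(O_0\cap O_1)$ has $\int\zeta(v,p)\,dp=0$ for all $v$, and $\chi\ge0$ is such that both denominators are positive on the support of $\zeta$. By (6.2), all three functionals vanish on every $\dot\mu$. Write each as $\int\omega\cdot e$, and let $\mathcal N$ be the span of the corresponding $\psi_\omega$.

*These restrictions are exhaustive.* Let $S\in L^2$ satisfy $E(S\mid W)=0$ and $S\perp\mathcal N$, and put $e=E(SB\mid W)$. We show that $S\in\mathcal T$.

By (6.6), $\mathsf R_1^1e=0$, and so $\mathsf R_0^1e=-\mathsf R_1^1e=0$. Letting $\chi'\to1$ in $L^2$ in (6.7) gives $\mathsf R_d^je=G_d^j\circ T_d$, where $G_d^j=T_{d\#}\mathsf R_d^je/T_{d\#}1$. In (6.8), take $\zeta=\zeta_0-b_0(p)\int\zeta_0\,dp$ with $\zeta_0\in C_c^\infty(O_0\cap O_1)$ arbitrary. This shows that $G_0^j+G_1^j$ is almost everywhere free of $p$ on $O_0\cap O_1$.

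Now $S'=S-\nabla\log q_D\,\mathsf L_De$ satisfies $E(S'B_d^j\mid W)=G_d^j(T_d)$. The $\phi_j$ determine finite signed measures. Hence $S'(y,d,w)\,q_d(y;T_d(w))$ equals its conditional mean given $T_d$, which we call $\dot q_d(y;T_d(w))$. For the same reason, $\dot q$ meets the hypotheses of Lemma 4.1. Thus $S\in\mathcal T$.

*Upper bound.* The function $\psi_{\omega^0}-\psi^*$ has conditional mean zero and is orthogonal to $\mathcal T$. By the previous step it lies in the closure of $\mathcal N$. Given $\epsilon>0$, add to $\omega^0$ a finite combination of the weights from (6.6)–(6.8) to obtain $\omega$ with $\|\psi_\omega-\psi^*\|<\epsilon$.

Evaluate the same combination, with the same test functions, at $\hat\theta$. For large $n$, Lemma 6.1 and (F2) show that it balances at $\hat\theta$ and has bounded $\mathcal B$ norm, so it is feasible in (5.3). It has a fixed number of nonzero components, and it converges to $\omega$ in $L^2$ by (F1). Therefore $\limsup\|\psi_{\hat\omega}\|\le\|\psi^*\|$.

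*Convergence.* Fix an elementary score $S$ and express its direction in the labeling of Lemma 6.2. Its $\dot T_d$ are uniformly bounded, and its $\dot H_d^j$ are uniformly bounded and Lipschitz. By that lemma, the values of $\dot\mu$ and $1_Af\dot\tau$ at the truth and at $\hat\theta$ differ by $\lesssim\delta^{s-1}$. Balancing and $\|\hat\omega\|_\infty\le K$ then give $E(\psi_{\hat\omega}S)\to\dot\Delta=E(\psi^*S)$.

Elementary scores are dense in $\mathcal T$ and $\|\psi_{\hat\omega}\|$ is bounded, so $E(\psi_{\hat\omega}\psi^*)\to\|\psi^*\|^2$. With the upper bound, this gives $\|\psi_{\hat\omega}-\psi^*\|\to0$. ∎

### 6.6 End of the proof

Lemmas 6.2–6.4 and (5.1) give, uniformly,
$$\hat\Delta-\Delta=\frac1{n_2}\sum_i(\hat\varphi_i-E\hat\varphi_i)+o_p(n^{-1/2}).$$
Since $E\hat\varphi_i^4\lesssim1$, we also have $\hat V-\operatorname{Var}(\hat\varphi_i)=o_p(1)$ uniformly. On $\mathcal M_M$,
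$$\operatorname{Var}(\hat\varphi_i)\ge\operatorname{Var}(E[\hat\varphi_i\mid W_i])\ge1/M-o(1).$$
As $n_2/n\to1$, the Berry–Esseen inequality gives (5.5).

At any fixed law, Lemmas 6.2 and 6.5 show that $\hat\varphi\to1_A\tau+\psi^*$ in $L^2$, in probability. This yields the linear expansion and $\hat V\to_pV^*$. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

## 7 Necessary Smoothness

Let every exogenous variable enter the selection equation, so that $Z=W$. Take $\Delta=E(Y_1)$ and $I=(1/3,2/3)$.

**Theorem 7.1.** *Let $s>1$ and let $M$ be sufficiently large.*

*(a) For some $c>0$ and all large $n$,*
$$\inf_{\tilde\Delta}\sup_{\mathcal M_M}E|\tilde\Delta-\Delta|\ge c\max\big\{n^{-(4s-2)/(4s+J+1)},\ n^{-4s/(4s+k)}\big\}.$$

*(b) If $s\le\max(k,J+5)/4$, no pair $(\tilde\Delta,\tilde V)$ satisfies (5.5) while $\tilde V$ converges in probability to a finite constant under each law.*

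*Consequently, when $k=J+1$, such a pair exists if and only if $s>1+k/4$.*

*Proof.* Let $W$ be uniform, and put
$$v_0(x)=(x_1,\ldots,x_J),\qquad v_1=(\mathbf 1+2v_0)/4,\qquad P_0=(1+2w_k)/4.$$
For $C=[1/3,3/8]^J$, the sets $v_0^{-1}(C)$ and $v_1^{-1}(C)$ are disjoint. Let $c_0=1/(3J+3)$, and let $G(v,p)$ have a small $p$-derivative and satisfy $G(v,0)=0$. Give $Y\in\{0,\ldots,J+1\}$ the conditional probabilities
$$\Pr(Y=i\mid v,u)=c_0(1+v^i)\quad(1\le i\le J),\qquad\Pr(Y=J+1\mid v,u)=c_0+\partial_pG(v,u),$$
with the remaining mass at zero. The first $J$ probabilities ensure B-4. The law of $(Y,D)$ given $W$ is affine in
$$P,\qquad G(v_1,P),\qquad G(v_0,1)-G(v_0,P),\tag{7.1}$$
and $\Delta$ is a constant plus $(J+1)EG(v_1(X),1)$.

Fix a smooth $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1/5,1]$. We build two families, indexed by independent random signs $\sigma$ and a scale $\eta\to0$.

*First family.* The baseline is $(P,G)=(P_0,0)$. Place in $C$ a number of order $\eta^{-J}$ of disjointly supported copies $b_l$ of one smooth bump, rescaled to width $\eta$. Let $\alpha$ be smooth and supported in $[-1,1]$, with $\sum_i\alpha(t-i)=1$. Let $\beta$ be smooth and supported in $[-3,3]$, with $\beta(t)=t$ on $[-2,2]$. Summing over $i\eta\in[1/5,4/5]$, put
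$$P_\sigma=P_0+\eta^s\sum_{l,i}\sigma_{li}\,b_l(v_1)\,\alpha(P_0/\eta-i),$$
$$G_\sigma(v,p)=\eta^{2s-1}\chi(p)\sum_lb_l(v)^2-\eta^s\sum_{l,i}\sigma_{li}\,b_l(v)\,\beta(p/\eta-i).$$
At every $w$,
$$E_\sigma[\sigma_{li}\beta(P_\sigma/\eta-i)]=\eta^{s-1}b_l(v_1)\alpha(P_0/\eta-i).$$
Indeed, if the factor $\alpha$ vanishes, then $P_\sigma(w)$ does not involve $\sigma_{li}$. Otherwise the argument of $\beta$ stays in $[-2,2]$. Summing gives $E_\sigma G_\sigma(v_1,P_\sigma)=0$.

The last quantity in (7.1) is nonzero only where $v_0\in C$. There $P_\sigma=P_0$, so it too has mean zero. Thus all three quantities in (7.1) average to their baseline values. Yet every member has the same $\Delta$, which differs from the baseline value by order $\eta^{2s-1}$.

*Second family.* The baseline is $(P_0,\ b(v)p^2)$, where $b\ge0$ is a small fixed bump supported in $C$. Take $\alpha\in C_c^\infty(\mathbb R^k)$ with $\sum_{l\in\mathbb Z^k}\alpha(\cdot-l)^2=1$, and put
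$$P_\sigma=P_0+\eta^sb(v_1)\sum_l\sigma_l\,\alpha(w/\eta-l),\qquad G=b(v)p^2-\eta^{2s}b(v)^3\chi(p).$$
Since $E_\sigma P_\sigma^2=P_0^2+\eta^{2s}b(v_1)^2$, the quantities in (7.1) again average to their baseline values. The common value of $\Delta$ differs from the baseline value by order $\eta^{2s}$.

*Testing.* Both families are bounded in $C^s$ and approach their baselines in $C^1$, so they lie in a fixed $\mathcal M_M$. Let $(a_1,a_2)$ be $(2s-1,J+1)$ for the first family and $(2s,k)$ for the second. Let $1+r_\sigma$ be the likelihood ratio of one observation against the baseline. Then $E_\sigma r_\sigma=0$ and $|r_\sigma|=O(\eta^s)$. There are $O(\eta^{-a_2})$ signs, and each affects $r_\sigma$ on a set of $w$ of volume $O(\eta^{a_2})$.

For fixed $\sigma'$, the baseline inner product $\langle r_\sigma,r_{\sigma'}\rangle$ therefore has mean zero and bounded differences $O(\eta^{2s+a_2})$. The Azuma–Hoeffding moment bound controls the chi-square divergence of the $n$-sample mixture from the baseline:
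$$1+\chi^2=E_{\sigma,\sigma'}(1+\langle r_\sigma,r_{\sigma'}\rangle)^n\le E_{\sigma,\sigma'}e^{n\langle r_\sigma,r_{\sigma'}\rangle}\le\exp\{O(n^2\eta^{4s+a_2})\}.$$
Take $\eta=t\,n^{-2/(4s+a_2)}$ with $t\le1$. The total variation distance is then $O(t^{2s+a_2/2})$, while the values of $\Delta$ differ by at least $c\,t^{a_1}n^{-2a_1/(4s+a_2)}$. A small fixed $t$ gives (a).

Under the condition in (b), one of the two families has separation at least $c\,t^{a_1}n^{-1/2}$. Let $\Delta_1$ be its value, and suppose that $\Delta_1$ exceeds the baseline value; the other case is symmetric. By (5.5), $\Pr(\tilde\Delta\le\Delta_1)\to1/2$ under the mixture. Under the baseline, the lower limit of this probability is at least $1/2+c't^{a_1}$, with $c'>0$ independent of $t$. Since $a_1<2s+a_2/2$, this contradicts the total variation bound for small $t$. This proves (b), and Theorem 5.1 gives the last statement. ∎

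The indices $v_0,v_1$ and the law of $W$ are fixed in both families. The lower bounds therefore hold even when the matches are known.

## 8 Conclusion

The distribution matching argument of Chen, Khan and Tang supports feasible, efficient and uniformly valid inference when every function in the model is unknown. Smoothness above $1+k/4$ is sufficient for any number of indices, and it is necessary when $Z=W$ and $J=k-1$.

Three questions remain. For $Z=W$ and $J<k-1$, the exact threshold lies between $\max(k,J+5)/4$ and $1+k/4$. Discrete or unbounded exogenous variables are not covered. Finally, Steps 1 and 2 are optimization problems over function classes, the first of them nonconvex, and we have not studied their numerical implementation or finite sample performance.

## References

Bickel, P., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

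Birgé, L., and P. Massart (1995): "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11–29.

Chamberlain, G. (1987): "Asymptotic Efficiency in Estimation with Conditional Moment Restrictions," *Journal of Econometrics*, 34, 305–334.

Chen, S., S. Khan, and X. Tang (2020): "Dummy Endogenous Variables in Weakly Separable Multiple Index Models without Monotonicity," arXiv:2003.04337.

Chen, S., S. Khan, and X. Tang (2022): "Endogeneity in Weakly Separable Models without Monotonicity," arXiv:2208.05047.

Chen, X., and A. Santos (2018): "Overidentification in Regular Models," *Econometrica*, 86, 1771–1817.

Cohen, A., I. Daubechies, and P. Vial (1993): "Wavelets on the Interval and Fast Wavelet Transforms," *Applied and Computational Harmonic Analysis*, 1, 54–81.

Escanciano, J. C., and T. Pérez-Izquierdo (2026): "Automatic Locally Robust GMM with Machine-Learning-Generated Regressors," arXiv:2301.10643.

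Feng, J. (2020): "Matching Points: Supplementing Instruments with Covariates in Triangular Models," arXiv:1904.01159.

Giné, E., and R. Nickl (2016): *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Hahn, J., and G. Ridder (2013): "Asymptotic Variance of Semiparametric Estimators with Generated Regressors," *Econometrica*, 81, 315–340.

Hirshberg, D., and S. Wager (2021): "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49, 3206–3227.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," arXiv:0805.3040.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

van der Vaart, A. (1998): *Asymptotic Statistics*. Cambridge University Press.

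Vuong, Q., and H. Xu (2017): "Counterfactual Mapping and Individual Treatment Effects in Nonseparable Models with Binary Endogeneity," *Quantitative Economics*, 8, 589–610.

Vytlacil, E., and N. Yildiz (2007): "Dummy Endogenous Variables in Weakly Separable Models," *Econometrica*, 75, 757–779.
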